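\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Estimating Responses Beyond the Length of the Record in High-Dimensional Time Series With Spatial Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing that the components of a sparse vector autoregressive process interact within a given radius improves the usual error bounds for its coefficients by at most a logarithmic factor. We show that the gain can be polynomial or exponential when the target is the response $H$ steps after an input. For Gaussian processes whose coefficients vary freely from site to site, we construct a complex-valued estimator whose errors do not accumulate into a bias. Its computing time is linear in the number of sites. Suppose that the lag order, neighborhood sizes, and variances are bounded and the error covariance is well conditioned. Then the squared error, relative to the peak response, is at most of order $\Lambda/N$ once the number of observations $N$ exceeds $\Lambda$ by logarithmic factors, where $\Lambda$ measures the overlap of the impulse responses in space. A two-point lower bound of the same order holds at every such process. For heterogeneous transport on a lattice with a prevailing wind, $\Lambda$ is at most of order $\sqrt H$ in two dimensions and $\log H$ in three, so responses can be estimated at horizons far longer than the record. These rates are minimax, up to a logarithm in two dimensions, over a class that includes processes started at zero. If each site may have one more weak edge of unknown length, and the lattice is polynomially large in $H$, every method needs at least of order $H^2$ observations.
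\end{abstract}

\section{Introduction}

Networks of monitors record air pollution at many sites over a limited period. Vector autoregressive processes are fitted to such records to learn how pollution is transported: where an emission goes, how long it lasts, and what a change of emissions would do to a given site. These are questions about high powers of the transition matrices, and the horizons of interest can be long compared with the record.

Schweinberger, Babkin, and Ensor (2017) argued that spatial structure should reduce statistical error in this setting. Their premise is that direct dependence stops at some radius, with no model for how it varies inside that radius. They showed that the factor $\log p$ in the error bound of Basu and Michailidis (2015), where $p$ is the number of coefficients, can be replaced by the logarithm of the number of coefficients within the radius. Counting own lags, that number is at least $\sqrt p$, so the bound improves by a factor of at most $\sqrt2$. Related work on banded and spatially weighted autoregressions also centers on the coefficients (Guo, Wang, and Yao 2016; Bai 2026). This leaves open whether the radius makes a substantial difference to what can be learned about transport.

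The theory of impulse responses suggests a barrier at horizons $H$ comparable to the number of observations $N$. In fixed dimension, responses estimated from unrestricted autoregressions with roots near one are inconsistent when $H$ is proportional to $N$ (Phillips 1998). The uniform theory of Montiel Olea and Plagborg-M{\o}ller (2021) requires $H/N\to0$ for such roots. In high dimensions, Krampe, Paparoditis, and Trenkler (2023) hold $H$ fixed, and local projections (e.g., Gao, Liu, and Peng 2026) need $H<N$ by construction.

We show that a known radius can remove this barrier for Gaussian processes, even though no coefficients are shared between sites. There are three results.
\begin{enumerate}
\item The error is governed by an overlap $\Lambda$, defined in \eqref{overlap}, which can be far smaller than $H$. With bounded lag order, neighborhood sizes, and variances, and a well-conditioned error covariance, a linear-time estimator has squared relative error $O(\Lambda/N)$ once $N$ exceeds $\Lambda$ by logarithmic factors (Theorem \ref{upper}). At every such process, a two-point lower bound of the same order holds for some input (Theorem \ref{lower}).
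\item For heterogeneous transport on a lattice with a prevailing wind, the mean squared error is $O(\sqrt H/N)$ in two dimensions and $O(\log H/N)$ in three, under a sample size condition of the same kind. These rates are minimax, up to a logarithm in two dimensions, when a start at zero is allowed (Theorem \ref{transport}).
\item Sparsity cannot replace the radius. If every site may have one additional weak edge of unknown length, at least of order $H^2$ observations are needed on lattices that are polynomially large in $H$ (Theorem \ref{sparse}). On the same three-dimensional lattices, with wind and a known radius, $O(\log^4H)$ observations suffice.
\end{enumerate}

The gain comes from averaging. Each coefficient can be estimated from fast local fluctuations, and a spreading plume meets many coefficients, whose errors largely cancel. The difficulty is that a bias of order $1/N$ per step does not cancel, and adds up to $H/N$. We remove the bias to all orders, up to an exponentially small remainder, from a single trajectory with unknown error covariance.

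Several ingredients have precedents. Imaginary noise yields unbiased estimators of analytic functions of a normal mean (Stefanski 1989; Stefanski, Novick, and Devanarayan 2005), and the martingale version of this fact belongs to the theory of conformal martingales (Getoor and Sharpe 1972). Our weights iterate the decorrelating recursion of Deshpande et al.\ (2018). Completing a conditional variance to a constant is a standard device in martingale limit theory (e.g., Bolthausen 1982). Overlaps control second moments for directed polymers (Bolthausen 1989), and bounding all Gaussian pairings by a single one is familiar from random Schr\"odinger equations (Erd\H{o}s and Yau 2000). Other bias corrections for functions of noisy high-dimensional parameters are given by Koltchinskii and Zhilova (2021) and Etter and Ying (2020). We know of no earlier result that gives the rates above or the gap between a known radius and sparsity.

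Section 2 defines the model and the target, Section 3 the estimator, and Section 4 gives the general theory. Section 5 applies it to pollution transport. Proofs are in the Appendix.

\section{High-dimensional vector autoregressive processes and their responses}

We observe $X(1-L),\dots,X(N)\in\R^k$, where
\[
X(t)=\sum_{l=1}^L A_lX(t-l)+e(t),\qquad t=1,\dots,N.
\]
The errors $e(t)$ are independent $N(0,\Sigma)$ vectors, independent of the initial values. The initial values are jointly Gaussian and may be deterministic or stationary. The matrix $\Sigma$ is unknown and need not be diagonal. Stability is not required.

\subsection{Spatial structure}

Each component $i\in\mN=\{1,\dots,k\}$ has a known neighborhood $\mN_i\ni i$, outside of which row $i$ of every $A_l$ vanishes. The main case is the set of components within a known distance $\rho$ of $i$, but Sections 3 and 4 allow any known sets. The number of free coefficients in a row is at most $m=L\max_i|\mN_i|$.

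\subsection{Responses and their overlap}

Fix a horizon $H\ge1$. The \emph{response} to a deterministic input $f(0),\dots,f(H)\in\R^k$ is the solution of
\begin{equation}\label{response}
y(h)=\sum_{l=1}^LA_l\,y(h-l)+f(h),\qquad y(h)=0\ \text{ for }h<0.
\end{equation}
It is the change in the mean of the process caused by adding $f$ to its equations. We have $y(h)=\sum_{s=0}^h\Psi_sf(h-s)$, where $\Psi_0=I,\Psi_1,\dots$ are the impulse response matrices. Pulses give impulse responses, and constant inputs give cumulative multipliers. The peak response is $\norm y_\infty=\max_{i,\,h\le H}|y_i(h)|$.

For $u\in\R^k$, let $g_u(j)=\sum_{s=0}^{H-1}|(u^\top\Psi_s)_j|$. When $u$ is the $i$-th coordinate vector we write $i$ in place of $u$. The \emph{overlap} is
\begin{equation}\label{overlap}
\Lambda(u)=\sum_{j\in\mN}g_u(j)^2,\qquad \Lambda=\max_{i\in\mN}\Lambda(i)\ge1.
\end{equation}
If $L=1$ and $A_1$ is a stochastic matrix, take two independent random walks from $i$ with transition matrix $A_1$. Then $\Lambda(i)$ is the expected number of pairs $s,t<H$ such that the first walk at time $s$ is at the same site as the second at time $t$. It equals $H^2$ when $A_1=I$ and is much smaller when the walks disperse.

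\section{Two-step complex weighting method}

Unbiased estimators of the coefficients are not enough. Let $A$ be a stochastic matrix and let $Z$ be diagonal with independent real $N(0,1/N)$ entries. In the expansion of $(A+Z)^H\one$, where $\one$ is the vector of ones, all terms have non-negative mean. Each of the $H-1$ terms $A^sZ^2A^{H-2-s}\one$ has mean $\one/N$. Every entry therefore has a bias of at least $(H-1)/N$.

The bias vanishes if $Z$ is instead a \emph{circular} complex Gaussian, that is, one whose law is invariant under multiplication by complex numbers of modulus one. The method in Table \ref{method} produces errors that behave in this way. We write $\iota=\sqrt{-1}$, and $\norm\cdot$ for the Euclidean norm of vectors and the spectral norm of matrices.

\begin{table}[ht]
\centering
\fbox{\begin{minipage}{5.6in}
\begin{itemize}
\item[1.] Estimate the coefficients by complex numbers:
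\begin{itemize}
\item[1.1] Combine pairs of consecutive observations into complex observations.
\item[1.2] For each component, build weights from the past in rounds, so that each round halves the remaining bias.
\item[1.3] Take the weighted sum of the complex observations.
\end{itemize}
\item[2.] Solve \eqref{response} with the complex coefficients and report the real part.
\end{itemize}
\end{minipage}}
\caption{Two-step complex weighting method.}\label{method}
\end{table}

\subsection{Step 1}

The method takes a level $0<\delta\le1/2$ and a variance lower bound $\alpha>0$ (Assumption \ref{a2}). Put
\[
\ell=\log\frac{kNH}{\delta},\qquad n=\Big\lfloor\frac{N-1}{L+1}\Big\rfloor,\qquad t_r=(L+1)r.
\]
Draw independent uniform signs $\omega_1,\dots,\omega_n$, independent of the data and shared by all components.

Fix a component $i$. Let $x(t)=(X_j(t-l))_{j\in\mN_i,\,l\le L}$ be its predictors and $\beta_i$ its coefficients. For $r=1,\dots,n$, set $x_r=x(t_r)$, $x_r'=x(t_r+1)$, and
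\[
\zeta_r=x_r+\iota\omega_rx_r',\qquad Y_r=X_i(t_r)+\iota\omega_rX_i(t_r+1).
\]
Then $Y_r=\zeta_r^\top\beta_i+\varepsilon_{r,i}$, where $\varepsilon_r=e(t_r)+\iota\omega_re(t_r+1)$ is circular Gaussian with covariance $2\Sigma$.

Group the indices $r$ into $B=\lceil20\ell\rceil$ consecutive rounds, discarding any that are left over. Round $b$ has length and regularization parameter
\[
n_b=\Big\lfloor\frac{n}{2^{b+1}}+\frac{n}{2B}\Big\rfloor,\qquad\lambda_b=\frac{\alpha n_b}{80}.
\]
Let $R_0=I$. At the start of round $b$ set $\Pi=I$, and for each $r$ in the round compute
\begin{equation}\label{weights}
q_r=\frac{\Pi x_r}{\lambda_b+\norm{x_r}^2},\qquad w_r=R_{b-1}q_r,\qquad \Pi\leftarrow\Pi-q_rx_r^\top.
\end{equation}
At the end of the round let $M_b=I-\sum_rq_r\zeta_r^\top$, summing over the round. Set $R_b=R_{b-1}M_b$ if $\norm{M_b}\le1/2$, and $R_b=0$ otherwise. The estimator is
\[
\widehat\beta_i=\sum_rw_rY_r.
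\]

\subsection{Step 2}

Assemble the vectors $\widehat\beta_i$ into complex matrices $\widehat A_1,\dots,\widehat A_L$. Let $\widetilde y$ solve \eqref{response} with $\widehat A_l$ in place of $A_l$, and report $\widehat y=\operatorname{Re}\widetilde y$.

\begin{remark}
The real part is taken only at the end. Products of imaginary parts are what cancel the bias caused by products of errors in the real parts.
\end{remark}

\section{Theoretical properties}

We use two assumptions.

\begin{assumption}\label{a1}
$(A_l)_{ij}=0$ for all $l$ whenever $j\notin\mN_i$.
\end{assumption}

\begin{assumption}\label{a2}
$\Sigma\preceq\sigma^2I$, and $\E X_i(t)^2\le\gamma$ for all $i$ and $0\le t\le N$. The conditional covariance matrix of $(X(1),\dots,X(L))$ given the initial values is at least $\alpha I$, where $\alpha>0$ is known.
\end{assumption}

The last condition holds with $\alpha=\lambda_{\min}(\Sigma)/(1+\sum_{l<L}\norm{A_l})^2$, and reduces to $\Sigma\succeq\alpha I$ when $L=1$. It implies $\alpha\le\min(\sigma^2,\gamma)$. The constant $\gamma$ bounds only the individual series, so the system as a whole may mix arbitrarily slowly.

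\begin{theorem}\label{upper}
There are universal constants $c_0,c_1>0$ with the following property. Suppose that Assumptions \ref{a1} and \ref{a2} hold and
\begin{equation}\label{size}
N\ge c_0\,\frac{L}{\alpha}\,\big(\sigma^2m\Lambda\ell+\gamma m^2\ell^3\big).
\end{equation}
Then there is an event $G$ of probability at least $1-\delta$ such that, for all inputs $f$, all $u\in\R^k$, and all $h\le H$,
\begin{equation}\label{mse}
\E\Big[\big(u^\top\widehat y(h)-u^\top y(h)\big)^2\,1_G\Big]\le c_1\,\frac{L\sigma^2m}{\alpha}\,\frac{\Lambda(u)}{N}\,\norm y_\infty^2.
\end{equation}
If \eqref{size} holds with $\Lambda\ell^2$ in place of $\Lambda\ell$, then for each input, with probability at least $1-2\delta$,
\begin{equation}\label{sup}
\norm{\widehat y-y}_\infty^2\le c_1\,\frac{L\sigma^2m}{\alpha}\,\frac{\Lambda\ell}{N}\,\norm y_\infty^2.
\end{equation}
\end{theorem}

\begin{remark}
\emph{Statistical error.} The horizon enters only through the overlap and a logarithm. For comparison, let $A$ and an estimate $\check A$ have absolute row sums at most one. Telescoping bounds the entries of $(\check A^H-A^H)\one$ by $H$ times the largest $\ell_1$-error of a row. Coefficient errors of the usual order $\sqrt{\log k/N}$ then give a squared error of order $H^2\log k/N$. Theorem \ref{upper} replaces $H^2\log k$ by $\Lambda$.
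\end{remark}

\begin{remark}
\emph{Computing time.} Under \eqref{size}, Step 1 takes $O(kNm^2)$ arithmetic operations and can be run separately for each component. Step 2 takes $O(kmH)$ operations per input.
\end{remark}

The next theorem shows that the overlap also appears in a lower bound, at every process. Call an input \emph{aligned} with $u$ if its response satisfies $\norm y_\infty\le1$ and
\[
(u^\top\Psi_s)_j\;y_j(H-1-s)=|(u^\top\Psi_s)_j|\qquad\text{for all }j\in\mN,\ 0\le s<H.
\]
Aligned inputs always exist, because \eqref{response} can be solved for $f$ given any $y$.

\begin{theorem}\label{lower}
Consider any process satisfying Assumptions \ref{a1} and \ref{a2}, any $u\ne0$, and an input aligned with $u$. Let
\[
0<\epsilon\le\min\Big\{\sqrt{\frac{\alpha}{\gamma N}},\ \frac1{4\sqrt\Lambda}\Big\}.
\]
Form a second process by subtracting $\epsilon\operatorname{diag}(g_u)/\norm{g_u}$ from $A_1$, keeping the other coefficients, $\Sigma$, and the law of the initial values. Then, under at least one of the two processes, any estimator of $u^\top y(H)$ has squared error at least $\epsilon^2\Lambda(u)/9$ with probability at least $1/4$.
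\end{theorem}

Under \eqref{size} we may take $\epsilon^2=\alpha/(\gamma N)$. The two theorems then give the same order $\Lambda(u)/N$ whenever $m$, $\sigma^2/\alpha$, and $\gamma/\alpha$ are bounded.

\begin{remark}
\emph{Unknown radius.} An upper bound on the radius suffices. Alternatively, suppose that a preliminary procedure recovers the edges exactly with probability $1-\delta'$, as one expects under a minimum signal strength condition like that of Schweinberger et al.\ (2017). On that event the estimator coincides with the one based on the true edges, so \eqref{mse} holds with $G$ of probability at least $1-\delta-\delta'$. Theorem \ref{sparse} shows that some information of this kind is needed.
\end{remark}

\section{Application to the transport of air pollution}

We evaluate the bounds for a discrete model of advection, diffusion, and deposition. Let $L=1$, write $A=A_1$, and identify $\mN$ with a finite subset of $\Z^d$, where $d\ge2$. Fix $\rho\ge1$ and $\eta>0$. A \emph{transport kernel} is a doubly stochastic matrix $P$ on $\Z^d$ such that
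\[
P_{xz}=0\ \text{ if }\norm{x-z}>\rho,\qquad P_{xz}\ge\eta\ \text{ if }\norm{x-z}\le1.
\]
Double stochasticity expresses conservation of mass in an incompressible flow, and $\eta$ is a minimal amount of diffusion. We treat two cases. In the first, nothing more is assumed. In the second there is a \emph{prevailing wind}: for a fixed $\mu>0$,
\[
\sum_zP_{xz}(z_1-x_1)\ge\mu\qquad\text{for all }x.
\]

In either case, let $\mathcal T$ be the class of processes such that $|A_{ij}|\le P_{ij}$ for some such kernel, $\alpha I\preceq\Sigma\preceq\sigma^2I$, and $X(0)$ is zero or stationary. These processes are stable (Lemma \ref{heat}). Wind, diffusion, and deposition are unknown and need not be smooth in space. We assume that a kernel with the given constants exists. In this section, constants depend only on $d,\rho,\eta,\mu,\alpha,\sigma$, and $k,H,N\ge2$.

The target is $\theta=(A^H\one)_o\in[-1,1]$, the concentration that remains at a site $o$ at time $H$ after a unit emission at all sites. Let $d_*=d+1$ with a prevailing wind and $d_*=d$ otherwise. Define
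\[
\varphi(H)=\begin{cases}H,&d_*=2,\\ \sqrt H,&d_*=3,\\ \log H,&d_*=4,\\ 1,&d_*\ge5,\end{cases}
\qquad\qquad
b_d(x)=\begin{cases}\log x,&d=2,\\1,&d\ge3.\end{cases}
\]

\subsection{Known radius}

\begin{theorem}\label{transport}
Every process in $\mathcal T$ has $\Lambda\le c_1\varphi(H)$. Moreover:
\begin{itemize}
\item[(a)] Let $\widehat\theta$ be the estimator of Section 3 with $\delta=1/N$, clipped to $[-1,1]$. If $N\ge c_0\{\varphi(H)\log(kNH)+\log^4(kNH)\}$, then
\[
\sup_{\mathcal T}\E(\widehat\theta-\theta)^2\le c_1\frac{\varphi(H)}N.
\]
\item[(b)] If $\mN$ contains all lattice points within distance $\rho H$ of $o$, then every estimator $\check\theta$ satisfies
\[
\sup_{\mathcal T}\E(\check\theta-\theta)^2\ge c_2\min\Big\{1,\ \frac{\varphi(H)}{N\,b_d(N)}\Big\}.
\]
\end{itemize}
\end{theorem}

The upper bound covers both stationary processes and processes started at zero. The lower bound uses the latter.

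\subsection{Sparsity without a radius}

Let $\mathcal S$ be the class of stationary processes with $\Sigma=\alpha I$ and a stable transition matrix $A+D$ whose absolute row sums are at most one. Here $A$ is as in $\mathcal T$, and each row of $D$ has at most one non-zero entry, of absolute value at most $1/H$, in an unknown column. The target is $\theta=((A+D)^H\one)_o$.

\begin{theorem}\label{sparse}
Let $\mN$ be a lattice cube with $k\ge c_0H^{8d}$ sites, and let $o$ be a site closest to its center. With or without a prevailing wind, every estimator $\check\theta$ satisfies
\[
\sup_{\mathcal S}\E(\check\theta-\theta)^2\ge c_2\min\Big\{1,\ \frac{H^2\log k}{N\,b_d(H)}\Big\}.
\]
This remains true if $A$ is known.
\end{theorem}

Thus the order $H^2\log k/N$ obtained by telescoping cannot be improved under sparsity alone, apart from a logarithm when $d=2$. Table \ref{rates} compares the resulting sample sizes. Schweinberger et al.\ (2017) objected to long-distance edges on the scientific ground that ozone does not travel far in a day. The table measures the statistical value of that kind of knowledge.

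\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&\multicolumn{2}{c|}{Known radius, class $\mathcal T$}&No radius, class $\mathcal S$\\
\cline{2-4}
&Sufficient&Necessary&Necessary\\
\hline
$d=2$&$H\log H$&$H/\log H$&$H^2$\\
$d=2$, prevailing wind&$\sqrt H\log H$&$\sqrt H/\log H$&$H^2$\\
$d=3$&$\sqrt H\log H$&$\sqrt H$&$H^2\log H$\\
$d=3$, prevailing wind&$\log^4H$&$\log H$&$H^2\log H$\\
\hline
\end{tabular}
\caption{Order of the number of observations for a small fixed mean squared error, on cubes as in Theorem \ref{sparse} with $k$ polynomial in $H$.}\label{rates}
\end{table}

\section{Discussion}

A finite radius ties the slow, large-scale behavior of a process to its fast, local fluctuations, which a short record can reveal. How far this reaches depends on how well the dynamics disperse an input, and hence on the dimension of space and on the wind.

The results have limitations. The cancellation of bias uses Gaussian errors, and the model must be correctly specified: Theorem \ref{sparse} shows that unknown edges of size $1/H$ already matter. The constants are not optimized, and we report no numerical experiments. Inputs are deterministic, so the bounds do not directly cover forecasts started from the last observation of the same record.

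Two questions remain open. The first is whether the logarithmic gaps in Table \ref{rates} can be closed. The second is whether the rate of Theorem \ref{transport} can be improved when the process is known to be stationary, since a stationary initial state carries information about the unobserved past.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, P. (2026), ``High-dimensional multivariate VAR estimation with spatio-temporal structure,'' arXiv:2605.00806.

Basu, S., and Michailidis, G. (2015), ``Regularized estimation in sparse high-dimensional time series models,'' \emph{Annals of Statistics}, 43, 1535--1567.

Bhattacharya, R. N., and Ranga Rao, R. (1976), \emph{Normal Approximation and Asymptotic Expansions}, Wiley.

Bolthausen, E. (1982), ``Exact convergence rates in some martingale central limit theorems,'' \emph{Annals of Probability}, 10, 672--688.

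Bolthausen, E. (1989), ``A note on the diffusion of directed polymers in a random environment,'' \emph{Communications in Mathematical Physics}, 123, 529--534.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018), ``Accurate inference for adaptive linear models,'' \emph{International Conference on Machine Learning}, arXiv:1712.06695.

Erd\H{o}s, L., and Yau, H.-T. (2000), ``Linear Boltzmann equation as the weak coupling limit of a random Schr\"odinger equation,'' \emph{Communications on Pure and Applied Mathematics}, 53, 667--735.

Etter, P. A., and Ying, L. (2020), ``Operator shifting for noisy elliptic systems,'' arXiv:2010.09656.

Gao, J., Liu, F., and Peng, B. (2026), ``Inference for high-dimensional local projection,'' arXiv:2602.10415.

Getoor, R. K., and Sharpe, M. J. (1972), ``Conformal martingales,'' \emph{Inventiones Mathematicae}, 16, 271--308.

Guo, S., Wang, Y., and Yao, Q. (2016), ``High-dimensional and banded vector autoregressions,'' \emph{Biometrika}, 103, 889--903.

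Koltchinskii, V., and Zhilova, M. (2021), ``Efficient estimation of smooth functionals in Gaussian shift models,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57, 351--386.

Krampe, J., Paparoditis, E., and Trenkler, C. (2023), ``Structural inference in sparse high-dimensional vector autoregressions,'' \emph{Journal of Econometrics}, 234, 276--300.

Montiel Olea, J. L., and Plagborg-M{\o}ller, M. (2021), ``Local projection inference is simpler and more robust than you think,'' \emph{Econometrica}, 89, 1789--1823.

Nash, J. (1958), ``Continuity of solutions of parabolic and elliptic equations,'' \emph{American Journal of Mathematics}, 80, 931--954.

Phillips, P. C. B. (1998), ``Impulse response and forecast error variance asymptotics in nonstationary VARs,'' \emph{Journal of Econometrics}, 83, 21--56.

Pinelis, I. (1994), ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Annals of Probability}, 22, 1679--1706.

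Schweinberger, M., Babkin, S., and Ensor, K. B. (2017), ``High-dimensional multivariate time series with additional structure,'' \emph{Journal of Computational and Graphical Statistics}, 26, 610--622, arXiv:1510.02159.

Stefanski, L. A. (1989), ``Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models,'' \emph{Communications in Statistics, Theory and Methods}, 18, 4335--4358.

Stefanski, L. A., Novick, S. J., and Devanarayan, V. (2005), ``Estimating a nonlinear function of a normal mean,'' \emph{Biometrika}, 92, 732--736.

Woess, W. (2000), \emph{Random Walks on Infinite Graphs and Groups}, Cambridge University Press.

Wyner, A. D. (1975), ``The common information of two dependent random variables,'' \emph{IEEE Transactions on Information Theory}, 21, 163--179.

\endgroup

\appendix
\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. They are universal in Appendix A.1. In Appendices A.3 and A.4 they depend on the fixed parameters of Section 5.

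\subsection{Proof of Theorem \ref{upper}}

Put $Q=e^\ell=kNH/\delta$. For $c_0$ large, \eqref{size} implies that $N$ and $Q$ exceed any given constant, that $\Lambda$, $B$, and $m\gamma/\alpha$ are at most $N$, and that
\begin{equation}\label{rounds}
n\ge\frac N{4L},\qquad n_b\ge\frac n{2^{b+1}},\qquad n_b\ge\frac n{4B}\ge c\,c_0\,\frac{\gamma m^2\ell^2}{\alpha}.
\end{equation}
Write $w_{r,i}$ for the weights of component $i$, and decompose
\begin{equation}\label{decomp}
\widehat\beta_i=\beta_i+Z_i+E_i,\qquad Z_i=\sum_rw_{r,i}\,\varepsilon_{r,i}.
\end{equation}
Lemma \ref{design} bounds the weights and the remainder $E_i$. Lemma \ref{circular} compares $Z$ with a circular Gaussian vector, and Lemma \ref{paths} applies the comparison to responses.

\begin{lemma}\label{design}
For every $i$ and every realization, $\sum_rw_{r,i}w_{r,i}^*\preceq\{320/(\alpha n)\}I$. With probability at least $1-\delta/2$, $\max_i\norm{E_i}\le2^{-B}\sqrt{\gamma/\alpha}$.
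\end{lemma}

\begin{proof}
Fix $i$ and a round $b$. Let $\Pi_-$ and $\Pi_+$ be the values of $\Pi$ before and after step $r$. By \eqref{weights},
\begin{equation}\label{telescope}
\Pi_-\Pi_-^\top-\Pi_+\Pi_+^\top=(2\lambda_b+\norm{x_r}^2)\,q_rq_r^\top.
\end{equation}
Summing over the round gives $\sum_rq_rq_r^\top\preceq I/(2\lambda_b)$. By construction $\norm{R_{b-1}}\le2^{1-b}$. With \eqref{rounds}, the sum of $w_rw_r^*$ over all rounds has norm at most
\[
\sum_{b\ge1}4^{1-b}\,\frac{40\cdot2^{b+1}}{\alpha n}=\frac{320}{\alpha n}.
\]

For the second claim, let $\Pi_{\rm end}$ be the value of $\Pi$ at the end of round $b$. Then
\[
M_b=\Pi_{\rm end}-\iota U,\qquad U=\sum_r\omega_rq_rx_r'^\top.
\]
By the Gaussian tail bound, the event $G_0$ that $X_j(t)^2\le C\gamma\ell$ for all $j$ and $1\le t\le N$ has probability at least $1-2Q^{-2}$. On $G_0$, both $\norm{x_r}^2$ and $\norm{x'_r}^2$ are at most $Cm\gamma\ell\le\lambda_b$.

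\emph{Real part.} Fix a real unit vector $v$. Call step $r$ successful if $(v^\top\Pi_-x_r)^2\ge\alpha\norm{\Pi_-^\top v}^2/4$. The matrix $\Pi_-$ is determined by the data up to time $t_{r-1}$, and $x_r$ is a subvector of $(X(t_{r-1}+1),\dots,X(t_{r-1}+L))$. Given the data up to time $t_{r-1}$, the variable $v^\top\Pi_-x_r$ is therefore Gaussian with variance at least $\alpha\norm{\Pi_-^\top v}^2$. Whatever its mean, success has conditional probability at least $\mathbb P(|N(0,1)|\ge1/2)>0.6$. By the Azuma--Hoeffding inequality, at least $n_b/2$ steps succeed, except with probability $e^{-n_b/50}$.

By \eqref{telescope}, $\norm{\Pi^\top v}^2$ never increases within the round. On $G_0$, each success multiplies it by at most $1-\alpha/(8\lambda_b)=1-10/n_b$. Hence $\norm{\Pi_{\rm end}^\top v}^2\le e^{-5}<1/64$. A union bound over a $1/2$-net of the unit sphere with at most $5^m$ points shows that $\norm{\Pi_{\rm end}}\le1/4$ on $G_0$, except with probability $5^me^{-n_b/50}$.

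\emph{Imaginary part.} The vectors $q_r$ and $x_r'$ do not depend on the signs. For fixed elements $v_r$ of a Hilbert space, $\mathbb P(\norm{\sum\omega_rv_r}\ge t)\le2\exp\{-t^2/(2\sum\norm{v_r}^2)\}$ (Pinelis 1994). We apply this to the Frobenius norm, conditionally on the data. On $G_0$,
\[
\sum_r\norm{q_r}^2\norm{x_r'}^2\le\frac{m}{2\lambda_b}\,Cm\gamma\ell.
\]
Thus $\norm U\le1/4$ on $G_0$, except with probability $2\exp\{-c\alpha n_b/(\gamma m^2\ell)\}$.

By \eqref{rounds} and a union bound over the $kB\le Q$ pairs $(i,b)$, all the matrices $M_b$ have norm at most $1/2$ with probability at least $1-\delta/2$. In that case $\sum_rw_r\zeta_r^\top=\sum_bR_{b-1}(I-M_b)=I-R_B$, so $E_i=-R_B\beta_i$. Finally, $\alpha\norm{\beta_i}^2\le\E(x_1^\top\beta_i)^2\le\E X_i(t_1)^2\le\gamma$.
\end{proof}

Stack the $Z_i$ into a vector $Z$ indexed by the triples $a=(i,j,l)$ with $j\in\mN_i$ and $l\le L$. Put
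\[
\tau=\frac{640\,\sigma^2}{\alpha n},\qquad\kappa=\tau m\Lambda.
\]

\begin{lemma}\label{circular}
Let $F(z)=\sum_{a_1,\dots,a_p}c(a_1,\dots,a_p)\,z_{a_1}\cdots z_{a_p}$, with deterministic coefficients and $p\ge1$. Then $\E F(Z)=0$, and for every integer $\nu\ge1$,
\[
\E|F(Z)|^{2\nu}\le(p\nu)!\,\Big(\tau^p\sum|c(a_1,\dots,a_p)|^2\Big)^\nu.
\]
\end{lemma}

\begin{proof}
We have $Z=\sum_rW_r\varepsilon_r$, where $W_r$ is block diagonal and its $i$-th block is the column $w_{r,i}$. Let $\mathcal F_{r-1}$ be generated by the data before time $t_r$ and by $\omega_1,\dots,\omega_{r-1}$. Then $W_r$ and $\varepsilon_1,\dots,\varepsilon_{r-1}$ are $\mathcal F_{r-1}$-measurable, and $\varepsilon_r$ is independent of $\mathcal F_{r-1}$. Given $\mathcal F_{r-1}$, the vector $W_r\varepsilon_r$ is circular Gaussian with covariance $C_r=2W_r\Sigma W_r^*\preceq2\sigma^2W_rW_r^*$. The matrix $W_rW_r^*$ is block diagonal with blocks $w_{r,i}w_{r,i}^*$, so Lemma \ref{design} gives $\sum_rC_r\preceq\tau I$ for every realization.

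Let $Z'=(\tau I-\sum_rC_r)^{1/2}\xi$, where $\xi$ is an independent circular Gaussian vector with covariance $I$. For a fixed complex vector $v$, the partial products of
\[
\prod_r\exp\big\{\iota\operatorname{Re}(v^*W_r\varepsilon_r)+v^*C_rv/4\big\}
\]
form a bounded martingale with mean one. Integrating over $\xi$ first, we obtain
\[
\E\exp\{\iota\operatorname{Re}v^*(Z+Z')\}=\exp(-\tau\norm v^2/4).
\]
So $Z+Z'$ is circular Gaussian with covariance $\tau I$.

Given the data and the signs, $Z'$ is circular. Every monomial of positive degree in its entries then has conditional mean zero, and hence $F(Z)=\E\{F(Z+Z')\mid\text{data, signs}\}$. This gives $\E F(Z)=0$. By Jensen's inequality, Wick's formula, and the Cauchy--Schwarz inequality,
\[
\E|F(Z)|^2\le\E|F(Z+Z')|^2=\tau^p\sum_\pi\sum_{a_1,\dots,a_p}c(a_1,\dots,a_p)\overline{c(a_{\pi(1)},\dots,a_{\pi(p)})}\le p!\,\tau^p\sum|c|^2,
\]
where $\pi$ runs over permutations of $\{1,\dots,p\}$. Apply this to $F^\nu$, whose coefficient array is the $\nu$-fold tensor product of $c$.
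\end{proof}

Regard a path $v(0),\dots,v(H)$ as a vector with $k(H+1)\le Q$ entries, and set $v(h)=0$ for $h<0$. For matrices $D=(D_1,\dots,D_L)$ define $(\mL(D)v)(h)=\sum_lD_lv(h-l)$. This operator is nilpotent, and $\Psi=(I-\mL(A))^{-1}$ maps inputs to responses. We view $Z$ and $E$ in \eqref{decomp} as arrays of matrices, and set
\[
K=\Psi\mL(Z),\qquad S=\sum_{p=0}^{B-1}K^p.
\]

\begin{lemma}\label{paths}
Let $v$ be a deterministic path with $\norm v_\infty\le1$, and let $u\in\R^k$ and $h\le H$. For integers $p,\nu\ge1$,
\begin{equation}\label{Kp}
\norm{u^\top(K^pv)(h)}_{L^{2\nu}}\le(p\nu)^{p/2}\kappa^{(p-1)/2}\sqrt{\tau m\Lambda(u)}.
\end{equation}
If $B\nu\kappa\le1/16$, then
\begin{equation}\label{S}
\norm{u^\top(Sv-v)(h)}_{L^{2\nu}}\le2\sqrt{\nu\tau m\Lambda(u)}.
\end{equation}
\end{lemma}

\begin{proof}
The variable $u^\top(K^pv)(h)$ is a polynomial as in Lemma \ref{circular}. With $a_e=(i_e,j_e,l_e)$ for $e=1,\dots,p$, its coefficients are
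\[
c(a_1,\dots,a_p)=\sum_{s_1,\dots,s_p\ge0}(u^\top\Psi_{s_1})_{i_1}(\Psi_{s_2})_{j_1i_2}\cdots(\Psi_{s_p})_{j_{p-1}i_p}\;v_{j_p}\Big(h-\sum_e(s_e+l_e)\Big).
\]
Only terms with all $s_e<H$ contribute, so
\[
|c(a_1,\dots,a_p)|\le g_u(i_1)\,g_{j_1}(i_2)\cdots g_{j_{p-1}}(i_p).
\]
Sum the squares in the order $(j_p,l_p),i_p,\dots,(j_1,l_1),i_1$. Each pair $(j_e,l_e)$ contributes at most $m$, each $i_e$ with $e\ge2$ at most $\Lambda$, and $i_1$ contributes $\Lambda(u)$. Hence $\sum|c|^2\le m^p\Lambda^{p-1}\Lambda(u)$, and \eqref{Kp} follows from Lemma \ref{circular} and $(p\nu)!\le(p\nu)^{p\nu}$.

If $B\nu\kappa\le1/16$ and $p<B$, then $(p\nu)^{p/2}\kappa^{(p-1)/2}\le\sqrt{p\nu}\,4^{1-p}$. Since $\sum_{p\ge1}\sqrt p\,4^{1-p}<2$, this proves \eqref{S}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For operators on paths, let $\norm\cdot_\infty$ be the largest absolute row sum. By \eqref{size}, $B\kappa\le1/16$. Apply Lemma \ref{paths} with $\nu=1$ and coordinate vectors $u$ and $v$. Each entry of $S$ has mean absolute value at most $2$, and each entry of $K^B$ at most $(B\kappa)^{B/2}\le4^{-B}$. There are at most $Q^2$ entries. By Markov's inequality, with probability at least $1-3Q^{-2}\ge1-\delta/2$,
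\[
\norm S_\infty\le Q^4,\qquad\norm{K^B}_\infty\le Q^44^{-B}.
\]
Let $G$ be the intersection of this event with the event in Lemma \ref{design}. It does not depend on $f$, $u$, or $h$. On $G$,
\[
\norm{\Psi\mL(E)}_\infty\le\max_i\norm{g_i}_1\max_i\norm{E_i}_1\le\sqrt{k\Lambda}\;2^{-B}\sqrt{m\gamma/\alpha}\le Q\,2^{-B}.
\]

The fitted response satisfies $(I-K)\widetilde y=y+\Psi\mL(E)\widetilde y$. Multiplying by $S$ gives
\[
\widetilde y=Sy+\{K^B+S\Psi\mL(E)\}\,\widetilde y.
\]
Since $2^{-B}\le Q^{-13}$, the operator in braces has norm at most $2Q^{-8}\le1/2$ on $G$. Therefore $\norm{\widetilde y}_\infty\le2Q^4\norm y_\infty$ and
\begin{equation}\label{remainder}
\norm{\widetilde y-Sy}_\infty\le4Q^{-4}\norm y_\infty\qquad\text{on }G.
\end{equation}
We have $\norm u_1\le\sqrt{k\Lambda(u)}$ and $\tau\ge1/N$. So \eqref{remainder} contributes at most $\sqrt{\tau m\Lambda(u)}\,\norm y_\infty$ to the error of $u^\top\widetilde y(h)$. Together with \eqref{S} for $\nu=1$,
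\[
\E\big[|u^\top\widetilde y(h)-u^\top y(h)|^21_G\big]\le9\tau m\Lambda(u)\norm y_\infty^2.
\]
Taking real parts does not increase the error, and $\tau\le CL\sigma^2/(\alpha N)$. This proves \eqref{mse}.

Under the stronger sample size condition, \eqref{S} applies with $\nu=\lceil\ell\rceil$. By Markov's inequality, each entry of $Sy-y$ exceeds $2e\sqrt{\nu\kappa}\,\norm y_\infty$ in modulus with probability at most $e^{-2\nu}\le Q^{-2}$. A union bound over the entries and \eqref{remainder} give \eqref{sup}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Let $\Delta=\epsilon\operatorname{diag}(g_u)/\norm{g_u}$. Assumption \ref{a2} implies $\Sigma\succeq\alpha I$. With expectations under the first process, the Kullback--Leibler divergence between the two laws is
\[
\frac12\sum_{t=1}^N\E\norm{\Sigma^{-1/2}\Delta X(t-1)}^2\le\frac{N\gamma\epsilon^2}{2\alpha}\le\frac12.
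\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $K_\Delta=\Psi\mL(\Delta,0,\dots,0)$. The response of the second process to the same input is $y'=\sum_{p\ge0}(-K_\Delta)^py$. By the Cauchy--Schwarz inequality,
\[
\norm{K_\Delta}_\infty\le\max_i\sum_jg_i(j)\Delta_{jj}\le\epsilon\sqrt\Lambda\le1/4.
\]
For any path $v$, the quantity
\[
u^\top(K_\Delta v)(H)=\sum_{s<H}\sum_j(u^\top\Psi_s)_j\,\Delta_{jj}\,v_j(H-1-s)
\]
has absolute value at most $\epsilon\norm{g_u}\norm v_\infty$. By alignment, it equals $\epsilon\norm{g_u}$ when $v=y$. Hence
\[
|u^\top y'(H)-u^\top y(H)|\ge\epsilon\norm{g_u}\Big(1-\sum_{p\ge1}4^{-p}\Big)=\frac23\,\epsilon\sqrt{\Lambda(u)}.
\]
The events that an estimator is at distance less than $\epsilon\sqrt{\Lambda(u)}/3$ from the first target and from the second target are disjoint. Their probabilities under the respective processes thus sum to at most $3/2$, and one of them is at most $3/4$.
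\end{proof}

\subsection{Proof of Theorem \ref{transport}}

We first bound the overlap from above and from below.

\begin{lemma}\label{heat}
Every transport kernel satisfies $P^t_{xz}\le C(1+t)^{-d/2}$. Every process in $\mathcal T$ is stable and has $\Lambda\le C\varphi(H)$ and $\E X_i(t)^2\le Cb_d(k)$. If it starts at zero, then also $\E X_i(t)^2\le Cb_d(N)$ for $t\le N$.
\end{lemma}

\begin{proof}
We use the method of Nash (1958). For finitely supported $g$ on $\Z^\nu$, let $\mE(g)$ be the sum of $(g(x)-g(x'))^2$ over unordered nearest-neighbor pairs. Nash's inequality on $\Z^\nu$ (e.g., Woess 2000, Section 14) states that
\begin{equation}\label{nash}
\norm g^2\le C\,\mE(g)^{\nu/(\nu+2)}\norm g_1^{4/(\nu+2)}.
\end{equation}
Since $P$ is doubly stochastic,
\[
\norm g^2-\norm{gP}^2=\frac12\sum_z\sum_{x,x'}P_{xz}P_{x'z}(g(x)-g(x'))^2\ge\eta^2\mE(g).
\]
Suppose that $g_{t+1}=g_tP$ with $g_0\ge0$ non-zero, and that $\norm{g_t}^2\le C\mE(g_t)^{\nu/(\nu+2)}W^{2/(\nu+2)}$ for all $t$. Then $V_t=\norm{g_t}^2$ satisfies $V_t-V_{t+1}\ge cV_t^{1+2/\nu}W^{-2/\nu}$. By convexity, $V_{t+1}^{-2/\nu}-V_t^{-2/\nu}\ge cW^{-2/\nu}$, and so
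\begin{equation}\label{decay}
\norm{g_t}^2\le CWt^{-\nu/2}.
\end{equation}

Let $p_t=P^t(i,\cdot)$. Taking $\nu=d$ and $W=1$ gives $\norm{p_t}^2\le C(1+t)^{-d/2}$. The same holds for $P^\top$, so the Cauchy--Schwarz inequality gives $P^t_{xz}\le C(1+t)^{-d/2}$. Because $|(A^t)_{ij}|\le p_t(j)$, we have $A^t\to0$, which is stability. Moreover,
\[
\E X_i(t)^2\le\sigma^2\sum_{s\ge0}\sum_{j\in\mN}p_s(j)^2\le C\sum_{s\ge0}\min\{(1+s)^{-d/2},\,k(1+s)^{-d}\}\le Cb_d(k).
\]
For a start at zero only $s<N$ contributes, which gives $Cb_d(N)$. Also
\[
\Lambda(i)\le\sum_{s,t<H}\langle p_s,p_t\rangle\le C\sum_{t<H}(1+t)^{1-d/2}.
\]
This is the claimed bound when no wind is assumed.

Now assume a prevailing wind, and let $\xi_t$ be the displacement after $t$ steps of the first coordinate of the walk with kernel $P$. By the Azuma--Hoeffding inequality, from any starting point,
\begin{equation}\label{drift}
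\mathbb P(\xi_t\le\mu t/2)\le\exp\{-\mu^2t/(8\rho^2)\}.
\end{equation}
By \eqref{drift} and the strong Markov property, the expected total time spent in any hyperplane $\{x_1=a\}$ is at most $C$.

Fix an integer $T\ge1$ and let $g_t=p_t+\dots+p_{t+T-1}$. The masses $W_a$ that $g_t$ assigns to the hyperplanes are at most $C$ and sum to $T$, so $\sum_aW_a^2\le CT$. Apply \eqref{nash} in each hyperplane with $\nu=d-1$, and then H\"older's inequality:
\[
\norm{g_t}^2\le C\,\mE(g_t)^{\nu/(\nu+2)}\Big(\sum_aW_a^2\Big)^{2/(\nu+2)}.
\]
Thus \eqref{decay} holds with $W=T$, and $\norm{g_T}^2\le CT^{(3-d)/2}$.

Consequently $v_j=\sum_{2^j\le s<2^{j+1}}p_s$ satisfies $\norm{v_j}^2\le C2^{j(3-d)/2}$. By \eqref{drift}, the mass of $v_j$ outside the slab $\{x:\mu2^{j-1}<x_1-i_1\le\rho2^{j+1}\}$ is at most $2^j\exp(-c2^j)$, which is summable. Each point lies in a bounded number of these slabs. Therefore
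\[
\Lambda(i)\le\Big\lVert p_0+\sum_{j:\,2^j<H}v_j\Big\rVert^2\le C+C\sum_{j:\,2^j<H}2^{j(3-d)/2}\le C\varphi(H).\qedhere
\]
\end{proof}

\begin{lemma}\label{example}
In each of the two cases there is a translation-invariant kernel $P$ of the required kind such that $\norm{\sum_{t<H}P^t(o,\cdot)}^2\ge c\varphi(H)$ for all $H\ge2$.
\end{lemma}

\begin{proof}
If no wind is assumed, take steps uniform on $\{x\in\Z^d:\norm x\le1\}$. This is allowed because necessarily $\eta\le1/(2d+1)$. With a prevailing wind, use one row of any kernel of the required kind as the step distribution.

Take $o$ as the origin, and let $v$ be the mean step and $p_t=P^t(o,\cdot)$. The steps are bounded, and their support contains zero and the unit vectors. By the local limit theorem (Bhattacharya and Ranga Rao 1976, Section 22), there is $t_0$ such that $p_t(x)\ge ct^{-d/2}$ whenever $t\ge t_0$ and $\norm{x-tv}\le\sqrt t$.

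Let $t$ be large, and let $t/2\le s\le t$ satisfy $(t-s)\norm v\le\sqrt t/4$. Both $p_s$ and $p_t$ are then at least $ct^{-d/2}$ on the ball of radius $\sqrt t/4$ around $tv$, so $\langle p_s,p_t\rangle\ge ct^{-d/2}$. There are at least $ct$ such $s$ when $v=0$, and at least $c\sqrt t$ otherwise. Summing over $t<H$ proves the claim for large $H$. For the remaining $H$, the squared norm is at least one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transport}]
The bound on $\Lambda$ is in Lemma \ref{heat}. Use the input with $f(0)=\one$ and $f(h)=0$ for $h>0$. Its response is $y(h)=A^h\one$, so $\norm y_\infty=1$ and $\theta=y_o(H)$.

(a) Here $m\le C$, $\gamma\le C\log k$, and $\ell\le2\log(kNH)$, so \eqref{size} holds. By \eqref{mse}, the clipped estimator has mean squared error at most $C\varphi(H)/N+4\delta\le c_1\varphi(H)/N$.

(b) Let $A$ be the restriction to $\mN$ of the kernel in Lemma \ref{example}, with $\Sigma=\alpha I$ and $X(0)=0$. A walk from $o$ cannot leave $\mN$ within $H$ steps. Hence $c\varphi(H)\le\Lambda(o)\le\Lambda\le C\varphi(H)$. For the same reason $y_j(H-1-s)=1$ whenever $(A^s)_{oj}>0$, so the input is aligned with the coordinate vector of $o$.

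Apply Theorem \ref{lower} with $\gamma=Cb_d(N)$ and $\epsilon=\min\{\eta,\sqrt{\alpha/(\gamma N)},1/(4\sqrt\Lambda)\}$. The diagonal entries decrease by at most $\eta$, so the second process is also in $\mathcal T$. The maximal risk is at least $\epsilon^2\Lambda(o)/36$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{sparse}}

We attach weak edges from randomly chosen distant sites, all positive or all negative, and show that the sign cannot be detected. The following identity is a $\chi^2$ form of the soft covering argument of Wyner (1975).

\begin{lemma}\label{cover}
Let $\xi_1,\dots,\xi_M$ be independent $N(0,\Gamma)$ vectors. Then
\[
\E\,\chi^2\Big(\frac1M\sum_{j=1}^MN(\xi_j,I)\ \Big\Vert\ N(0,I+\Gamma)\Big)=\frac{\det(I+\Gamma)-1}{M}\le\frac{\exp(\operatorname{tr}\Gamma)}M.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density and $\pi$ the density of $N(0,I+\Gamma)$. The variables $\phi(x-\xi_j)$ are independent with mean $\pi(x)$. The left-hand side therefore equals $M^{-1}\{\int\E\phi(x-\xi_1)^2/\pi(x)\,dx-1\}$.

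The integral factorizes in an eigenbasis of $\Gamma$. For an eigenvalue $\lambda$, the numerator is $(2\sqrt{\pi})^{-1}$ times the $N(0,\lambda+1/2)$ density, with $\pi$ here denoting the usual constant, and the denominator is the $N(0,1+\lambda)$ density. Their ratio integrates to $1+\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
By rescaling the data, assume $\alpha=1$.

\emph{Construction.} Let the \emph{home cube} be the lattice cube of half-width $\lceil\rho H\rceil$ centered at $o$, and let $n_0$ be its number of sites. For $c_0$ large, $n_0\le k^{1/8}$, and $\mN$ contains the home cube and $M\ge k^{3/4}$ further translates of it, all disjoint.

Let $P$ be the kernel of Lemma \ref{example} and $a=1-1/H$. Let $A$ be block diagonal, equal to the restriction of $aP$ on each of these cubes and zero elsewhere. Its home block $A_0$ satisfies $\norm{A_0}\le a$. The series $\xi_1(t),\dots,\xi_M(t)$ at the centers of the other cubes are independent, identically distributed, centered, stationary Gaussian processes. By Lemma \ref{heat}, their variance $\gamma_0$ satisfies
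\[
\gamma_0\le\sum_{t\ge0}a^{2t}\norm{P^t(o,\cdot)}^2\le\min\{H,\,Cb_d(H)\}.
\]
Put
\[
T=\lceil H\log k\rceil,\qquad V^2=\min\Big\{\frac1{H^2},\ \frac{\log k}{2\gamma_0(N+T)}\Big\}.
\]

Define two priors, labeled $+$ and $-$. For each site $i$ of the home cube, draw $J_i$ independently and uniformly from $\{1,\dots,M\}$. Place $\pm V$ in row $i$ of $D$, in the column of the center of cube $J_i$. Then $A+D$ is block triangular with stable diagonal blocks, and its absolute row sums are at most $a+V\le1$. Both priors are thus supported on $\mathcal S$.

A walk from the center of a cube stays inside it for $H$ steps. For every value of $J$ we therefore have
\[
\theta=a^H\pm V\sum_{s=0}^{H-1}a^sa^{H-1-s}=a^H\pm VHa^{H-1},\qquad a^{H-1}\ge e^{-1}.
\]

\emph{Removing the distant past.} In the home cube, $X(t)=\sum_{s\ge0}A_0^sr(t-s)$, where $r_i(t)=e_i(t)\pm V\xi_{J_i}(t-1)$. Modify the process by replacing $r(t)$ with $e(t)$ for $t\le-T$.

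Condition on $J$ and on the entire paths of all sites outside the home cube. Then $r(1),\dots,r(N)$ are independent of the home part of $X(0)$, and the modification does not change their law. The home part of $X(0)$ is Gaussian with covariance at least $I$. The modification changes only its mean, by a vector whose expected norm is at most
\[
V\sum_{s\ge T}a^s\sqrt{n_0\gamma_0}\le e^{-T/H}\sqrt{n_0H}\le k^{-1/2}.
\]
By Pinsker's inequality, applied conditionally, the law of the data changes by at most $k^{-1/2}$ in total variation.

\emph{Comparing the two signs.} The modified data are a fixed function, the same for both signs, of three objects: the outside paths, the home errors up to time $-T$, and the vectors $r_i=(r_i(t))_{-T<t\le N}$. Given the first two, and averaging over $J$, the vectors $r_i$ are independent with law $M^{-1}\sum_jN(\pm V\xi_j,I)$. Here $\xi_j=(\xi_j(t-1))_{-T<t\le N}$ has a covariance matrix $\Gamma_0$ with trace $\gamma_0(N+T)$.

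Consider the reference law under which the $r_i$ are instead independent $N(0,I+V^2\Gamma_0)$ vectors, independent of the other two objects. It does not depend on the sign. The Kullback--Leibler divergence is additive over independent coordinates and is bounded by the $\chi^2$ divergence. By Lemma \ref{cover}, the divergence of either modified law from the reference law is at most
\[
\frac{n_0\exp\{V^2\gamma_0(N+T)\}}M\le k^{1/8+1/2-3/4}=k^{-1/8}.
\]
The two original mixtures are thus within total variation distance $2(k^{-1/16}+k^{-1/2})$, which is at most $1/2$ for $c_0$ large.

As in the proof of Theorem \ref{lower}, every estimator has maximal risk at least $V^2H^2/(4e^2)$. Since $T\le2H\log k$ and $\gamma_0\le H$,
\[
V^2H^2\ge\min\Big\{1,\ \frac{H^2\log k}{4\gamma_0N},\ \frac{H^2\log k}{4\gamma_0T}\Big\}\ge c\min\Big\{1,\ \frac{H^2\log k}{N\,b_d(H)}\Big\}.\qedhere
\]
\end{proof}

\end{document}
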